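# When Can a Dual-Arm Aerial Manipulator Track Exactly? A Sharp Jerk Condition for Slow Tasks with Symmetric Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** RISE (robust integral of the sign of the error) control of aerial manipulators has been analyzed under two premises: the commanded force is applied instantly, and the reaction of the arms is bounded in advance. This paper removes both. The multirotor is underactuated and receives its force command through a proportional-derivative attitude loop with fixed gains. The two arms move as mirror images, the CoM (center of mass) lies below the tracked point and off the thrust axis, and two explicit inertia inequalities are assumed. For tasks that are slow but need not be small, one scalar decides the outcome: the offset of the CoM along the jerk, normalized and corrected for drag. If its long-time averages are uniformly positive, RISE feedback with the signum evaluated in body axes drives the position error to zero exponentially from all states near trim, despite small gusts and without joint measurements. Otherwise, no causal controller tracks exactly while keeping comparable bounds on the attitude. For example, in the drag-free model a slow, constant-speed circuit of any smooth closed horizontal curve can be tracked in this sense with the arms trailing, but not with the arms leading. The results are analytical and assume ideal rotors.

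## I. Introduction

A multirotor carrying two arms is useful only if it stays on its trajectory while the arms work. Their motion shifts the CoM, and the resulting reaction depends on joint velocities and accelerations that are seldom measured well. A basic question is whether feedback can remove the resulting position error completely.

RISE feedback is a natural candidate. Xian *et al.* [2] show that it rejects smooth bounded disturbances asymptotically with a continuous input. Patre *et al.* [3] add a neural feedforward term. Patil *et al.* [4] prove exponential convergence, and Patil [5] extends this to output feedback. Wang *et al.* [1] combine RISE with an adaptive deep network on a dual-arm aerial manipulator. They state an asymptotic tracking theorem and report flight tests.

The analysis in [1] treats the thrust vector as a free input. It also assumes that a lumped uncertainty, which contains the angular acceleration of the airframe, is bounded together with two derivatives. However, a multirotor redirects its thrust by rotating. The angular acceleration is therefore produced by the controller, and its boundedness is part of what must be proved. Moreover, the attitude loop acts as an actuator lag, and such lags generally destroy the exact convergence of continuous sliding-mode controllers [10].

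Several works address the underactuation directly. Nguyen *et al.* [6] show that the tip of a rigid tool above or below the CoM can be accelerated in every direction, and that internal stability requires it to be above. Franchi [7] reviews the associated zero dynamics, which near hover are an undamped pendulum even in the favorable case. Welde *et al.* [8] plan feasible task-space motions from a model. Tariq and Akhtar [9] avoid internal dynamics by controlling the CoM instead of the airframe. These works do not determine whether the airframe can track exactly under unknown arm motion and disturbances.

This paper settles that question near trim for slow tasks, under Assumptions 1 and 2 below. The contributions are as follows.

1. **RISE works through the attitude loop.** For symmetric hanging arms, the gain from the force command to the acceleration is a positive definite matrix times a positive diagonal matrix. This yields local exponential convergence of the position error for as long as the angular velocity obeys a prescribed bound (Theorem 1). The attitude loop need not be fast.
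2. **The task itself damps or excites the pendulum.** The rate is an explicit scalar $\Gamma$, which is generally nonzero even without friction. If its averages are uniformly positive, the whole closed loop is stable near trim, and no closed-loop signal is assumed bounded (Theorem 2).
3. **The condition is necessary.** If it fails, small gusts force every causal controller to accept a persistent error or a much larger attitude motion (Theorem 3). Hence the RISE cascade meets the specification of Corollary 1 whenever any controller does.

The proofs borrow the RISE auxiliary function of [4], [5], the normal form of [12], and the method of adiabatic invariants [13]. The drag-free part of $\int\Gamma\,dt$ is a geometric amplitude factor of the kind studied in [14]. General links between asymptotic tracking and zero dynamics appear in [11].

Section II gives the model and Section III the controller. Section IV contains the theorems and proofs. Section V applies them to three tasks, and Section VI concludes.

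## II. Modeling

### A. Kinematic model

Let $E_1,E_2,E_3$ be the standard basis, with $E_3$ pointing up. The tracked point $p$ is the origin of the body frame and lies on the thrust axis. The attitude is $R\in SO(3)$, the body axes are $b_i=RE_i$, and the body angular velocity is $\omega$. The Euclidean norm is written $|\cdot|$.

The joint angles are prescribed functions of time, unknown to the controller. The airframe and the two arms are mirror symmetric about the plane of $b_1$ and $b_3$. In the body frame, the CoM of the whole system and the angular momentum about it are then

$$
r_c=(\rho,0,-\ell)^\top,\qquad L=J\omega+hE_2,\qquad J_{12}=J_{23}=0. \tag{1}
$$

Here $\rho(t)$ is the forward offset of the CoM, $\ell(t)$ is its depth, $J(t)$ is the inertia matrix, and $h(t)$ is the contribution of the joint rates. Put $\Delta=\ell J_{33}-\rho J_{13}$.

For a desired trajectory $p_d$ and a constant $k_1>0$, define

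$$
e_1=p-p_d,\qquad e_2=\dot e_1+k_1e_1,\qquad \mathbf e=(e_1,e_2,\dot e_2),\qquad x=(e_1,e_2,R,\omega).
$$

### B. Dynamic model

With total mass $m$, thrust $f$ and rotor moment $\tau$, the equations of motion are

$$
m\frac{d^2}{dt^2}(p+Rr_c)+mgE_3+F_f(\dot p)+F_d+m\chi R(E_3\times\omega)=fb_3, \tag{2}
$$

$$
\dot L+\omega\times L=\tau+f\rho E_2+\tau_d(t,x). \tag{3}
$$

The friction $F_f$ and the disturbances $F_d,\tau_d$ are unknown. The constant $\chi$ describes drag acting below ($\chi>0$) or above ($\chi<0$) the point $p$. For $\chi=0$, equation (2) is the model of [1] with its input restricted to $fb_3$.

The position controller issues a force command $U_c$. Given a horizontal unit vector $n_d(t)$ for the desired heading, the attitude loop is

$$
W=R^\top U_c,\qquad f=W_3,\qquad \tau=\kappa E_3\times W-k_\omega\omega+k_\psi(n_d^\top b_2)E_3, \tag{4}
$$

where $\kappa,k_\omega,k_\psi>0$ are fixed. It uses no derivative of $U_c$ and no model of the arms.

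Split the disturbance as $F_d=\bar F_d+md$, where $\bar F_d$ is a slow part and $d$ is a gust. The specific force required by the task is

$$
a=gE_3+\ddot p_d+\big(F_f(\dot p_d)+\bar F_d\big)/m. \tag{5}
$$

Write $\|d\|_{C^2}=\sup_t\max\{|d|,|\dot d|,|\ddot d|\}$.

**Assumption 1.** The signals $r_c,J,h,n_d,\ddot p_d,a$ are bounded with four continuous bounded derivatives. The gust is $C^2$ with $\|d\|_{C^2}\le1$. The map $F_f$ is $C^2$ with bounded first and second derivatives. The map $\tau_d$ is $C^2$, and its derivatives of order zero to two are bounded on bounded sets of $x$, uniformly in $t$. Finally, $\ell$, $\Delta$ and the eigenvalues of $J$ have a positive lower bound.

When $a_3>0$, define the trim attitude $\bar R=[\bar b_1\ \bar b_2\ \bar b_3]$ as in [15]:

$$
\bar b_3=\frac a{|a|},\qquad \bar b_2=\frac{\bar b_3\times n_d}{|\bar b_3\times n_d|},\qquad \bar b_1=\bar b_2\times\bar b_3 .
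$$

Then $n_d=\cos\bar\theta\,\bar b_1+\sin\bar\theta\,\bar b_3$ for an angle $\bar\theta$ with $\cos\bar\theta\ge a_3/|a|$. The total and the lateral deviations from trim are

$$
\mathcal D=\|R-\bar R\|+|\omega|,\qquad \mathcal L=|b_2-\bar b_2|+|\omega_1|+|\omega_3|. \tag{6}
$$

**Assumption 2 (slow task).** There are $K>0$ and $\epsilon\in(0,1]$ with the following properties. The first derivatives of $r_c,J,n_d,a$ are bounded by $K\epsilon$, and their second derivatives by $K\epsilon^2$. Also $|h|,|\chi|,|\tau_{d3}|\le K\epsilon$, and

$$
a_3\ge1/K,\qquad \rho\,\big(J_{13}|a|+k_\psi\ell\sin\bar\theta\big)\ge1/K. \tag{7}
$$

Neither assumption bounds a closed-loop signal. The tilt, the arm excursion and $\bar F_d$ need not be small, and the trajectory need not be planar or periodic. Section V-A verifies the inequalities for a simple dual-arm vehicle.

Unless stated otherwise, the positive constants $C,c$ and those in $O(\cdot)$ depend only on the assumed bounds, on $m$ and $k_1$, and on the gains in (4). They never depend on $\epsilon$ or $t$.

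The central quantity of this paper is

$$
\Gamma=\frac1\ell\Big(\rho\,\Omega+\frac\chi2\Big),\qquad \Omega=\frac{\bar b_1^\top\dot a}{|a|}. \tag{8}
$$

Here $\Omega$ is the pitch rate of the trim attitude. Without friction and slow disturbance, $\dot a$ is the jerk of $p_d$. The **jerk condition** requires constants $\lambda>0$ and $\Lambda\ge0$ such that

$$
\int_{t_1}^{t_2}\Gamma\,dt\ \ge\ \epsilon\lambda(t_2-t_1)-\Lambda\qquad\text{for all }0\le t_1\le t_2. \tag{9}
$$

For a periodic task, this says that the integral of $\Gamma$ over one period is positive.

## III. RISE Feedback Control Design

### A. Dynamics of filtered tracking error

Let $\phi_f=(F_f(\dot p)-F_f(\dot p_d))/m$, so that $|\phi_f|\le C|\dot e_1|$. In body axes, (2) reads

$$
R^\top(\ddot e_1+a+d+\phi_f)+\dot\omega\times r_c+\omega\times(\omega\times r_c)+2\omega\times\dot r_c+\ddot r_c+\chi E_3\times\omega=\frac fmE_3. \tag{10}
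$$

The term $\dot\omega\times r_c$ belongs to the uncertainty in [1]. Here it supplies the horizontal control authority.

**Lemma 1.** Under Assumption 1 and the attitude loop (4),

$$
R^\top\dot e_2=G(t)W+Q(t,x),\qquad G=M^{-1}B,\qquad B=\operatorname{diag}(\kappa/\ell,1,1). \tag{11}
$$

The matrix $M(t)$ is symmetric, uniformly positive definite, and bounded with two derivatives. The map $Q$ has the regularity required of $\tau_d$.

*Proof.* Put $\Delta_J=J_{11}J_{33}-J_{13}^2$. By (3) and (4), the part of $\dot\omega$ that depends on $W$ is

$$
\Big(-\frac{\kappa J_{33}W_2}{\Delta_J},\ \frac{\kappa W_1+\rho W_3}{J_{22}},\ \frac{\kappa J_{13}W_2}{\Delta_J}\Big)^\top .
$$

Also $-\dot\omega\times r_c=(\ell\dot\omega_2,\,-\ell\dot\omega_1-\rho\dot\omega_3,\,\rho\dot\omega_2)^\top$. Substitution into (10) gives (11) with

$$
M^{-1}=\frac{(\ell E_1+\rho E_3)(\ell E_1+\rho E_3)^\top}{J_{22}}+\frac{\kappa\Delta}{\Delta_J}E_2E_2^\top+\frac1mE_3E_3^\top .
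$$

This matrix is uniformly positive definite because $\ell$ and $\Delta$ are bounded below. The remaining terms form $Q$, whose regularity follows from Assumption 1. ∎

### B. Controller design

The force command is

$$
U_c=U_{ff}+\mu_0-k_s\big(e_2-e_2(0)\big)-\int_0^t\big[k_sk_2e_2+\beta R\operatorname{sgn}(R^\top e_2)\big]\,dt'. \tag{12}
$$

The constant $\mu_0$ sets the initial command. The feedforward term $U_{ff}(t,x)$ is any function with the regularity required of $\tau_d$, for instance $mgE_3$. Its bounds are counted among the assumed bounds.

The feedback in (12) is that of [1], with scalar gains and with the signum evaluated in body axes, where $B$ is diagonal. Solutions are understood with $\operatorname{sgn}0=[-1,1]$. They exist locally because the resulting inclusion is upper semicontinuous with compact convex values. The statements below apply to every solution.

Put $\xi=R^\top e_2$ and $s=R^\top(\dot e_2+k_2e_2)$. Then

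$$
\dot\xi=s-k_2\xi-\omega\times\xi,\qquad \dot W=-k_ss-\beta\operatorname{sgn}\xi+R^\top\dot U_{ff}-\omega\times W. \tag{13}
$$

Differentiating (11) yields

$$
M\dot s=-k_sBs-\beta B\operatorname{sgn}\xi+N+k_2M\dot\xi, \tag{14}
$$

where $N=B(R^\top\dot U_{ff}-\omega\times W)+M(\dot GW+\dot Q)$.

Since $\dot x$ is a function of $(t,x,W)$, the vector $N$ is a $C^1$ function of $(t,x,W)$ that does not involve $k_2,k_s,\beta$. Fix $\bar\omega>0$. On the region $|\mathbf e|\le1$, $|\omega|\le\bar\omega$, equation (11) bounds $W$. Together with (13), this gives

$$
|N|\le C_1,\qquad |\dot N|\le C_1(1+\beta+k_s|s|), \tag{15}
$$

where $C_1$ depends on $\bar\omega$ but not on $k_2,k_s,\beta$. The second bound grows with the gains because the uncertainty depends on the input. The analysis must absorb this growth.

## IV. Stability Analysis

### A. The position loop

**Theorem 1.** Let Assumption 1 hold and fix $\bar\omega>0$. There are $\beta^*$ and $k_2^*$ such that, for any gains

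$$
\beta\ge\beta^*,\qquad k_2\ge k_2^*,\qquad k_s\ge k_2^2,
$$

there is $C_e\ge1$ with the following property. If $|\mathbf e(0)|<C_e^{-2}$, then on every interval $[0,T)$ on which $|\omega|\le\bar\omega$, the command $U_c$ is bounded and Lipschitz, and

$$
|\mathbf e(t)|\le C_e|\mathbf e(0)|^{1/2}e^{-k_1t}. \tag{16}
$$

*Proof.* Work first on an interval where $|\mathbf e|\le1$. In this proof, $C$ may depend on $\bar\omega$ but not on $k_2,k_s,\beta$. Let $\underline B>0$ be a lower bound for the diagonal entries of $B$, and take $\beta^*=\max\{1,2C_1/\underline B\}$. Define

$$
\Pi=\beta B\operatorname{sgn}\xi-N,\qquad P=\xi^\top\Pi=\beta|B\xi|_1-\xi^\top N .
$$

By (15), $\frac12\beta|B\xi|_1\le P\le\frac32\beta|B\xi|_1$. Choose

$$
V=\tfrac12s^\top Ms+\tfrac12k_s|\xi|^2+P .
$$

Almost everywhere on $\{\xi_i=0\}$ one has $\dot\xi_i=0$. Hence $\frac d{dt}|\xi_i|=\dot\xi_i\operatorname{sgn}\xi_i$ almost everywhere, for any selection of the signum. Equations (13) and (14) give

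$$
\begin{aligned}
\dot V={}&-k_ss^\top Bs-k_sk_2|\xi|^2-k_2P+k_s\xi^\top s+k_2s^\top M\dot\xi+\tfrac12s^\top\dot Ms\\
&-(\omega\times\xi)^\top\Pi+\beta\xi^\top\dot B\operatorname{sgn}\xi-\xi^\top\dot N .
\end{aligned}
$$

By (15), the second line is at most $CP+Ck_s|s||\xi|$. For $k_2\ge1$ and $k_s\ge k_2^2$, it follows that

$$
\dot V\le-(k_s\underline B-Ck_2)|s|^2+Ck_s|s||\xi|-k_sk_2|\xi|^2-(k_2-C)P .
$$

Use $k_2\le k_s/k_2$ and Young's inequality. For $k_2^*$ large enough,

$$
\dot V\le-\tfrac12\big(k_s\underline B|s|^2+k_sk_2|\xi|^2+k_2P\big)\le-4k_1V .
$$

Since $k_2|\xi|\le\sqrt{2V}$, this gives $|e_2|+|\dot e_2|\le C\sqrt{V(0)}\,e^{-2k_1t}$. Moreover, $V(0)$ is at most a gain-dependent multiple of $|\mathbf e(0)|$. Integrating $\dot e_1=-k_1e_1+e_2$ yields (16).

If $|\mathbf e(0)|<C_e^{-2}$, then (16) prevents $|\mathbf e|$ from reaching $1$, so the estimate holds on all of $[0,T)$. The claims about $U_c$ follow from (11) and (13). ∎

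It remains to determine when the attitude stays near trim.

### B. The internal dynamics

Assumptions 1 and 2 hold from now on. Put $v=R^\top\dot e_1$ and $\alpha=R^\top a$. This subsection concerns the region

$$
\mathcal D\le\eta,\qquad |v|\le1,\qquad \epsilon\le\eta, \tag{17}
$$

where $\eta\in(0,1)$ is a sufficiently small constant.

The first two components of (10) and the third component of (3) are

$$
\ell\dot\omega_2-\dot v_1=\alpha_1+b_1^\top d+\ddot\rho-(2\dot\ell+\chi)\omega_2-\rho(\omega_2^2+\omega_3^2)-\ell\omega_1\omega_3+O(|v|), \tag{18}
$$

$$
\ell\dot\omega_1+\rho\dot\omega_3+\dot v_2=-\alpha_2-\omega_2(\rho\omega_1-\ell\omega_3)+O(\epsilon+|d|+|v|), \tag{19}
$$

$$
J_{13}\dot\omega_1+J_{33}\dot\omega_3=\tau_3+\omega_2\big((J_{11}-J_{22})\omega_1+J_{13}\omega_3\big)+O(\epsilon). \tag{20}
$$

They contain none of $f,\tau_1,\tau_2$. Since $\ell$ and $\Delta$ are bounded below, the relations

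$$
\ell(\tilde\omega_2-\omega_2)=-v_1,\qquad
\begin{bmatrix}\ell&\rho\\J_{13}&J_{33}\end{bmatrix}
\begin{bmatrix}\tilde\omega_1-\omega_1\\\tilde\omega_3-\omega_3\end{bmatrix}
=\begin{bmatrix}v_2\\0\end{bmatrix}
$$

define a vector $\tilde\omega=\omega+O(|v|)$. Up to further errors $O(|v|)$, equations (18)–(20) hold with $\tilde\omega$ in place of $\omega$ and with $\dot v$ deleted.

Define the lateral coordinates $z$ and the pitch coordinates $(\vartheta,w)$ by

$$
z=(\bar b_3^\top b_2,\ -\bar b_1^\top b_2,\ \tilde\omega_1,\ \tilde\omega_3),\qquad
\vartheta=-\arctan(\alpha_1/\alpha_3),\qquad w=\tilde\omega_2-\Omega .
$$

To first order, $(z_1,\vartheta,z_2)$ is the rotation vector of $\bar R^\top R$. These are therefore local coordinates, and

$$
\begin{gathered}
|(\vartheta,w,z)|\le C(\mathcal D+\epsilon+|v|),\qquad \mathcal D\le C(|(\vartheta,w,z)|+\epsilon+|v|),\\
|z|\le C(\mathcal L+|v|),\qquad \mathcal L\le C(|z|+|v|).
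\end{gathered} \tag{21}
$$

**Lemma 2.** Let $\tau_3$ be given by (4), and let $f,\tau_1,\tau_2$ be arbitrary. If (17) holds on $[t_0,t]$, then

$$
|z(t)|\le Ce^{-c(t-t_0)}|z(t_0)|+C\int_{t_0}^te^{-c(t-t')}(\epsilon+|d|+|v|)\,dt' .
$$

*Proof.* One has $\dot b_2=\omega_1b_3-\omega_3b_1$, $\alpha_2=|a|z_1$, and $n_d^\top b_2=z_1\sin\bar\theta-z_2\cos\bar\theta$. Hence (19) and (20) give

$$
\dot z=A(t)z+O(\mathcal D|z|+\epsilon+|d|+|v|),
$$

where $A$ is the first-order matrix of the system

$$
\begin{gathered}
\ell\ddot z_1+\rho\ddot z_2+|a|z_1=0,\\
J_{13}\ddot z_1+J_{33}\ddot z_2+k_\omega\dot z_2+k_\psi(z_2\cos\bar\theta-z_1\sin\bar\theta)=0 .
\end{gathered}
$$

The characteristic quartic has coefficients

$$
\begin{gathered}
c_4=\Delta,\qquad c_3=k_\omega\ell,\qquad c_2=|a|J_{33}+k_\psi(\ell\cos\bar\theta+\rho\sin\bar\theta),\\
c_1=k_\omega|a|,\qquad c_0=k_\psi|a|\cos\bar\theta .
\end{gathered}
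$$

The numbers $c_4,c_3,c_1,c_0$ are uniformly positive. By (7), so is

$$
c_3c_2c_1-c_4c_1^2-c_3^2c_0=k_\omega^2|a|\,\rho\,\big(J_{13}|a|+k_\psi\ell\sin\bar\theta\big).
$$

The Routh–Hurwitz criterion shows that $A(t)$ stays in a compact set of Hurwitz matrices. The solution $S(t)$ of $A^\top S+SA=-I$ is therefore bounded and uniformly positive definite, and $\dot S=O(\epsilon)$. For small $\eta$, the norm $|z|_S=(z^\top Sz)^{1/2}$ satisfies

$$
\tfrac d{dt}|z|_S\le-c|z|_S+C(\epsilon+|d|+|v|).
$$

Integration proves the claim. ∎

The heading loop thus damps roll as well as yaw. The next lemma shows that the damping of pitch is set by the task. Let $\nu=\sqrt{|a|/\ell}$ be the pendulum frequency, and put

$$
\mathcal E=\epsilon^2+|z|^2+|v| .
$$

**Lemma 3.** There is a complex coordinate $Z=Z(t,\vartheta,w)$ with $c|(\vartheta,w)|\le|Z|\le C|(\vartheta,w)|$ such that, in the region (17) and for arbitrary inputs $(f,\tau)$,

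$$
\dot Z=-(\Gamma+i\varpi)Z+i\nu^{-1/2}\,\bar b_1^\top d+O\big(\epsilon|Z|^2+(\mathcal D+\epsilon)|d|+\mathcal E\big). \tag{22}
$$

Here $\varpi$ is real and $\varpi=\nu+O(|\vartheta|)$, with $|\vartheta|\le C\mathcal D$.

*Proof. Step 1: the pitch equations.* From $\dot\alpha=\alpha\times\omega+R^\top\dot a$ one obtains

$$
\dot\vartheta=\omega_2-\frac{b_2^\top(a\times\dot a)+\alpha_2(\alpha_1\omega_1+\alpha_3\omega_3)}{|a|^2(1-z_1^2)} .
$$

Moreover,

$$
\bar b_2^\top(a\times\dot a)=|a|^2\Omega,\qquad |b_2-\bar b_2|\le C|z|,\qquad \alpha_1=-|a|(1-z_1^2)^{1/2}\sin\vartheta .
$$

Put $\sigma=\rho/\ell$ and substitute $\tilde\omega_2=w+\Omega$ into (18). Since $\Omega=O(\epsilon)$ and $\dot\Omega=O(\epsilon^2)$,

$$
\begin{aligned}
\dot\vartheta&=w+O(\mathcal E),\\
\dot w&=-\nu^2\sin\vartheta-\sigma w^2-2\Big(\frac{\dot\ell}\ell+\Gamma\Big)w+\frac{b_1^\top d}\ell+O(\mathcal E).
\end{aligned} \tag{23}
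$$

The term $\rho\Omega$ in $\Gamma$ comes from the cross term of $\rho(w+\Omega)^2$.

*Step 2: the nonlinear terms.* Define

$$
\Phi(\vartheta,\sigma)=\vartheta\Big(\frac2{\vartheta^2}\int_0^\vartheta e^{2\sigma y}\sin y\,dy\Big)^{1/2}.
$$

Near $\vartheta=0$ this function is smooth, with

$$
\Phi=\vartheta+O(\vartheta^2),\qquad \Phi_\sigma=O(\vartheta^2),\qquad \Phi\Phi_\vartheta=e^{2\sigma\vartheta}\sin\vartheta .
$$

Set $X=\nu\Phi$, $Y=e^{\sigma\vartheta}w$, $Z_0=X+iY$ and $\varpi=\nu e^{-\sigma\vartheta}\Phi_\vartheta$. Let $\mathcal R$ denote any term of order $\epsilon|Z_0|^2+(\mathcal D+\epsilon)|d|+\mathcal E$. Then (23) becomes

$$
\dot X=\varpi Y+\frac{\dot\nu}\nu X+\mathcal R,\qquad
\dot Y=-\varpi X-2\Big(\frac{\dot\ell}\ell+\Gamma\Big)Y+\frac{\bar b_1^\top d}\ell+\mathcal R .
$$

Put $q_\pm=\dot\nu/(2\nu)\pm(\dot\ell/\ell+\Gamma)$, and let a star denote complex conjugation. The two equations combine into

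$$
\dot Z_0=(q_--i\varpi)Z_0+q_+Z_0^*+i\,\bar b_1^\top d/\ell+\mathcal R .
$$

*Step 3: the conjugate term.* One has $q_\pm=O(\epsilon)$ and $\dot q_\pm=O(\epsilon^2)$. For $Z_1=Z_0+\frac{iq_+}{2\nu}Z_0^*$, differentiation gives

$$
\dot Z_1=(q_--i\varpi)Z_1+q_+\Big(1-\frac\varpi\nu\Big)Z_0^*+i\,\bar b_1^\top d/\ell+\mathcal R .
$$

The second term is $O(\epsilon|Z_0|^2)$, so it belongs to $\mathcal R$.

Finally set $Z=\ell\nu^{-1/2}Z_1$. The logarithmic derivative of $\ell\nu^{-1/2}$ is $-q_--\Gamma$, which gives (22). The norm equivalence holds for small $\eta$. ∎

### C. Sufficiency of the jerk condition

**Theorem 2.** Let Assumptions 1 and 2 and condition (9) hold. Choose the gains in (12) by Theorem 1 with $\bar\omega=1$. There are $\eta_0,C_0>0$, depending also on these gains and on $\lambda,\Lambda$ but not on $\epsilon$, with the following property. Put $\iota=\mathcal D(0)+|\mathbf e(0)|^{1/2}$, and suppose that

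$$
\sup_t|d|\le\epsilon\delta,\qquad \epsilon+\delta+\iota\le\eta_0 .
$$

Then every solution of (2)–(4), (12) exists for all $t\ge0$. The inputs are bounded and continuous, the thrust is positive, and the tracking error decays as in (16). Furthermore,

$$
\mathcal D(t)\le C_0\big(\iota e^{-\epsilon\lambda t/2}+\epsilon+\delta\big),\qquad \limsup_{t\to\infty}\mathcal L\le C_0\epsilon. \tag{24}
$$

*Proof.* Choose $\eta_1\le\eta$ so small that the term $O(\epsilon|Z|^2)$ in (22) is at most $\frac12\epsilon\lambda|Z|$ whenever $\mathcal D,|v|,\epsilon\le\eta_1$. This is possible by (21). In the rest of the proof, constants may depend on the gains and on $\lambda,\Lambda$.

Let $[0,T)$ be the maximal interval on which the solution exists and $\mathcal D<\eta_1$. For small $\eta_0$, Theorem 1 gives $|v|\le C\iota e^{-k_1t}\le\eta_1$ on this interval. Lemma 2 then gives $|z|\le C(\iota e^{-ct}+\epsilon)$. By Lemma 3,

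$$
\tfrac d{dt}|Z|\le\big(-\Gamma+\tfrac12\epsilon\lambda\big)|Z|+C\big(\epsilon\delta+\epsilon^2+\iota e^{-ct}\big).
$$

By (9), the transition factor of this inequality from $t'$ to $t$ is at most $e^{\Lambda}e^{-\epsilon\lambda(t-t')/2}$. For $\epsilon\lambda\le c$, integration yields

$$
|Z(t)|\le C\big(\iota e^{-\epsilon\lambda t/2}+\epsilon+\delta\big).
$$

Together with (21), this proves the first bound in (24) on $[0,T)$. If $C_0\eta_0<\eta_1$, then $\mathcal D$ cannot reach $\eta_1$. All error and controller states are bounded by Theorem 1, so $T=\infty$. The bound on $\mathcal L$ follows from that on $z$.

To bound the thrust, take the scalar product of (10) with $r_c$. This eliminates $\dot\omega$ and gives

$$
f=m|a|+O(\mathcal D+|\mathbf e|+\epsilon),
$$

which is positive for small $\eta_0$. ∎

One choice of gains serves all tasks and slow disturbances that obey the same bounds. The size of the admissible initial neighborhood does not shrink with $\epsilon$, although the pitch damping does. Since $\mathbf e$ includes $\dot e_2$, the initial command must also be near its trim value.

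### D. Necessity of the jerk condition

A *causal controller* is any rule that determines locally integrable inputs $(f,\tau)$ from the past and present values of the state and the gust. It may have memory, and it may know the model, the arm motion and the slow disturbance in advance. It need not use (4), and its inputs need not be bounded. Its closed-loop solutions from the chosen initial state must extend to $[0,\infty)$ for the gusts considered.

**Theorem 3.** There is $c_*\in(0,1)$ with the following property. Let Assumptions 1 and 2 hold with $\epsilon\le c_*\delta$ for some $\delta\in(0,1]$, and suppose that (9) fails for every $\lambda>0$ and $\Lambda$. Then, for every causal controller and initial state, there are a smooth gust with $\|d\|_{C^2}\le\epsilon\delta$ and a closed-loop solution for which at least one of the following holds as $t\to\infty$:

- (a) $\limsup|\dot e_1|\ge c_*\epsilon\delta$;
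- (b) $\limsup\mathcal D\ge c_*\sqrt\delta$;
- (c) $\limsup\mathcal L\ge c_*\sqrt{\epsilon\delta}$.

If $\tau_3$ is given by (4), alternative (c) can be deleted. If, for some $\lambda_-\in(0,1]$ and $\Lambda_-$,

$$
\int_{t_1}^{t_2}\Gamma\,dt\le-\epsilon\lambda_-(t_2-t_1)+\Lambda_-\qquad\text{for all }0\le t_1\le t_2, \tag{25}
$$

then (b) can be strengthened to $\limsup\mathcal D\ge c_*(\sqrt\delta+\lambda_-)$.

*Proof.* Put $\lambda_-=0$ when (25) is not assumed.

*Step 1: construction of the gust.* Fix a smooth function $\varphi\ge0$, not identically zero, with compact support in $(0,1)$. Consider the real functions

$$
u(t)=\varphi(t)(u_1\cos\nu t+u_2\sin\nu t).
$$

The Gram matrix of $\cos\nu t$ and $\sin\nu t$ with weight $\varphi$ is positive definite, uniformly for $\nu$ in a compact subset of $(0,\infty)$. Hence there is $\gamma>0$ such that, for every admissible $\nu$ and every complex $\zeta$ with $|\zeta|=1$, one such $u$ satisfies

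$$
\|u\|_{C^2}\le1,\qquad i\nu^{-1/2}\int_0^1e^{i\nu t}u(t)\,dt=\gamma\zeta. \tag{26}
$$

Suppose that the gust and the solution have been built up to the integer time $j$. If (17) fails at time $j$, set $d=0$ on $[j,j+1]$. Otherwise write $Z_j=Z(j)$ and apply (26) with $\nu=\nu(j)$ and $\zeta=Z_j/|Z_j|$, taking $\zeta=1$ if $Z_j=0$. Set

$$
d(t)=\epsilon\delta\,u(t-j)\,\bar b_1(j),\qquad j\le t\le j+1,
$$

and continue the solution. Causality makes this recursion consistent. The resulting gust is smooth, and $\|d\|_{C^2}\le\epsilon\delta$.

*Step 2: growth over one interval.* Suppose that (a), (c) and the strengthened form of (b) all fail. For small $c_*$ and all large $t$, the state is in the region (17). By (21) and $\epsilon\le c_*\delta$,

$$
\mathcal E\le Cc_*\epsilon\delta,\qquad \mathcal D+\epsilon\le3c_*,\qquad |Z|\le Cc_*(\sqrt\delta+\lambda_-). \tag{27}
$$

If $\tau_3$ is given by (4), Lemma 2 gives $|z|\le C\epsilon$ for large $t$. In that case (27) holds without any use of (c).

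Equations (22) and (27) imply $|Z(t)|\le|Z_j|+C\epsilon$ on $[j,j+1]$. On the same interval,

$$
\exp\int_j^t(\Gamma+i\varpi)\,dt'=e^{i\nu(j)(t-j)}+O(c_*).
$$

Put $\Gamma_j=\int_j^{j+1}\Gamma\,dt$. Variation of constants in (22), together with (26), gives

$$
|Z_{j+1}|\ge e^{-\Gamma_j}\big(|Z_j|+(\gamma-Cc_*)\epsilon\delta-C\epsilon|Z_j|^2\big).
$$

Considering the cases $\lambda_-\le\sqrt\delta$ and $\lambda_->\sqrt\delta$ in (27) shows that $|Z_j|^2\le Cc_*(\delta+\lambda_-|Z_j|)$. Choose $c_*$ small and use $1-y/2\ge e^{-y}$ for $0\le y\le1$. For all $j$ beyond some $j_0$,

$$
|Z_{j+1}|\ge e^{-\Gamma_j-\epsilon\lambda_-}\big(|Z_j|+\tfrac12\gamma\epsilon\delta\big).
$$

Iteration yields

$$
|Z_n|\ge\tfrac12\gamma\epsilon\delta\sum_{j=j_0}^{n-1}\exp\Big(-\int_j^n(\Gamma+\epsilon\lambda_-)\,dt\Big). \tag{28}
$$

*Step 3: contradiction.* The left side of (28) is bounded in $n$. Under (25), every summand is at least $e^{-\Lambda_-}$, which is impossible.

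For $\lambda_-=0$, use the classical argument of Perron [16]. Put $g_j=\exp\int_{j_0}^j\Gamma\,dt$ and $H_n=\sum_{j=j_0}^ng_j$. By (28), there is $K_1>1$ with $H_n\le K_1g_n$ for all $n\ge j_0$. Hence $H_{n-1}\le(1-1/K_1)H_n$. For $j_0\le j\le n$, it follows that

$$
g_j\le H_j\le(1-1/K_1)^{n-j}K_1g_n .
$$

Taking logarithms gives $\int_j^n\Gamma\,dt\ge(n-j)/K_1-\ln K_1$. Since $\Gamma$ is bounded, (9) holds for some $\lambda>0$ and $\Lambda$, contrary to the hypothesis. ∎

To combine the theorems, consider a *task profile*. This is a family in which $r_c,J,n_d,a$ are fixed functions of $\epsilon t$, the ratio $\chi/\epsilon$ is fixed, and Assumptions 1 and 2 hold uniformly for small $\epsilon$. Condition (9) is then independent of $\epsilon$.

Call the profile *robustly trackable* if there is a constant $C_2$ with the following property. For every sufficiently small $\delta>0$, and every $\epsilon$ sufficiently small in terms of $\delta$, some causal controller and initial state give

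$$
e_1\to0,\qquad \dot e_1\to0,\qquad \limsup\mathcal D\le C_2\delta,\qquad \limsup\mathcal L\le C_2\epsilon \tag{29}
$$

for all smooth gusts with $\|d\|_{C^2}\le\epsilon\delta$ and all closed-loop solutions.

**Corollary 1.** A task profile is robustly trackable if and only if it satisfies the jerk condition (9). In that case, the RISE law (12) achieves (29) through the attitude loop (4), from every initial state near trim.

*Proof.* Sufficiency is Theorem 2 with $\epsilon\le\delta$. For necessity, choose $\delta$ so that $C_2\delta<c_*\sqrt\delta$. Then choose $\epsilon\le c_*\delta$ so that $C_2\epsilon<c_*\sqrt{\epsilon\delta}$. Each alternative of Theorem 3 now contradicts (29). ∎

## V. Application to Flight Tasks

### A. Platform

Let the airframe have its own CoM at $p$ and a diagonal inertia matrix $J^b$. Model the arms as two equal point masses, of total mass $m_a$, at $(x_a,\pm y_a,-z_a)$ with $x_a,z_a>0$. With $m_r=m_a(m-m_a)/m$,

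$$
\rho=\frac{m_a}mx_a,\qquad \ell=\frac{m_a}mz_a,\qquad J_{13}=m_rx_az_a,\qquad \Delta=\ell\,(J^b_{33}+m_ay_a^2).
$$

Thus $\Delta>0$ always holds. The second expression in (7) is positive whenever $k_\psi\ell|\sin\bar\theta|<J_{13}|a|$. In the tasks below, $F_f$, $\bar F_d$, $\tau_d$ and $\chi$ are zero.

### B. Results

*1) Task 1: closed circuit.* Let $p_0$ parametrize a smooth closed horizontal curve at constant speed $v_0>0$, and set $p_d(t)=\epsilon^{-2}p_0(\epsilon t)$. Keep the arms fixed and take $n_d=\pm p_0'/v_0$. The upper sign means that the arms lead.

Here $\bar\theta=0$ and $\bar b_1=n_d$. Constant speed gives $(p_0')^\top p_0'''=-|p_0''|^2$, so over one lap

$$
\oint\Gamma\,dt=\mp\frac{\rho}{\ell v_0}\oint\frac{|p_0''(y)|^2}{\sqrt{g^2+|p_0''(y)|^2}}\,dy .
$$

The last integral is positive. By Corollary 1, every such circuit is robustly trackable with the arms trailing, and none is with the arms leading.

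*2) Task 2: shuttle flight with moving arms.* Let $n_d=E_1$ and $a=g(\tan\bar\theta,0,1)^\top$, where $\bar\theta=\theta_0\sin\epsilon t$. Move the arms at constant depth so that $\rho/\ell=\sigma_0\pm\sigma_1\cos\epsilon t$, with $0<\sigma_1<\sigma_0$. Take $\theta_0>0$ small enough for (7). Then

$$
\oint\Gamma\,dt=\oint\frac\rho\ell\,d\bar\theta=\pm\pi\sigma_1\theta_0 .
$$

The criterion is a signed area in the plane of tilt and CoM slope. Delaying the arm motion by half a period changes no bound on any prescribed signal or its derivatives, yet it reverses the conclusion. Such bounds alone therefore cannot decide robust trackability.

*3) Task 3: hovering.* With $p_d$ constant and the arms at rest, $\Gamma=0$ and Assumption 2 holds for every $\epsilon$. Apply Theorem 3 with $\delta=1$. For every causal position controller used with (4), arbitrarily small gusts force either a persistent velocity error or an attitude deviation of a fixed size. This includes controllers with an adaptive network of any depth.

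## VI. Conclusions

For slow tasks with symmetric hanging arms, under Assumptions 1 and 2, robust exact tracking near trim is possible precisely when the jerk condition holds. RISE feedback then attains it through a fixed attitude loop, without joint measurements or an assumed bound on the arm reaction. The depth of the CoM provides the horizontal control authority, and its forward offset lets the task damp or excite the pitch motion.

The smallness thresholds have not been evaluated numerically, and no experiments are reported. The analysis does not cover rotor lag, asymmetric arm motion, or a CoM that crosses the thrust axis. Theorem 3 also leaves room for controllers that deliberately use larger attitude motions.
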